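# A Filter-Based Evolutionary Algorithm That Converges Linearly to Regular Constrained Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe a filter-based evolutionary algorithm (FEA) for problems with bounds and inequality constraints. It only tests feasibility and compares two values of the objective or of the aggregate constraint violation, and it is given no problem constants. We prove that if the problem functions are continuous and every global minimizer is *regular*, then with probability one the best feasible point approaches the solution set at a linear rate in the number of evaluations. For twice continuously differentiable, possibly nonconvex problems, a minimizer is regular if it satisfies the Mangasarian–Fromovitz condition and second-order sufficiency for every multiplier, and the objective has a nonzero gradient there or is locally convex. Some nonsmooth problems are also covered. Each further digit of accuracy costs $O(n^4\log^2 (2n))$ evaluations, times a factor determined by the regularity constants, after an initial phase that may be exponentially long in the dimension $n$. No method converges superlinearly in the number of comparisons on this class.

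**Keywords**

Constrained optimization, filter method, linear convergence, comparison-based search, ellipsoid method

## 1 Introduction

Evolutionary algorithms (EAs) that select by rank are known to converge linearly on many unconstrained problems. Much less is known when the solution lies on a curved constraint boundary. Near such a solution the improving points form a thin set, which may be nonconvex and which becomes more elongated as the search advances.

We consider the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C(x)\le 0,\quad l\le x\le u,$$

where $f:\mathbf R^n\to\mathbf R$ and $C:\mathbf R^n\to\mathbf R^m$ are continuous and $l<u$. We count the bounds among the constraints $C_i$ and assume that the feasible set $\Omega$ is nonempty. The set of global minimizers is $\Omega^*$.

Clevenger, Ferguson and Hart (2005) introduced FEAs for this problem. Their main result (Theorem 4, together with their Section 3) gives, with probability one, a convergent subsequence of iterates. Under Lipschitz assumptions, its limit satisfies derivative inequalities in some of the directions of a finite pattern. The limit need not be a KKT point, and no rate is given.

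Their examples show that a stronger theorem requires a different algorithm. We keep their filter and their comparison-based selection. We adapt the mutation pattern by a linear map, draw parents near a moving center, and add occasional uniform samples. If every global minimizer is regular (Definition 2), the whole sequence of best points then approaches $\Omega^*$ linearly with probability one, and accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ evaluations in expectation. To our knowledge, no linear rate has previously been proved for a comparison-based method on general nonconvex problems with active nonlinear constraints.

Reaching a neighborhood of $\Omega^*$ by uniform sampling is a classical device. The new part is the local analysis, which applies to any regular local minimizer. It shows that comparisons suffice to minimize $f$ over the feasible part of a moving ball of radius $\delta$ with error $O(\delta^2)$, at an average cost per ball that *does not depend on $\delta$*.

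Section 2 defines the algorithm and reviews related work. Section 3 introduces *ball search sequences* and shows that they converge linearly. Section 4 shows that the algorithm generates such sequences and proves the main result, Theorem 3. Section 5 gives three examples, including the lower bound.

## 2 Algorithmic Formulation

Let $h(x)=\sum_i\max[0,C_i(x)]^2$ and $r=\sqrt h$. Ranking points by $r$ is the same as ranking them by $h$. Norms are Euclidean or spectral, $\mathbb B(x,\delta)$ is a closed ball, and $\sigma_{\min}(A)$ is the least singular value of $A$. We assume exact arithmetic and exact comparisons.

**Definition 1.** *Among all points evaluated so far, the* filter *holds a feasible point $x^*$ with least $f$, and an infeasible point $y^*$ with least $h$, ties being decided by $f$. The* incumbent *is $x^*$ if it exists and $y^*$ otherwise. The incumbent after $N$ evaluations is $z(N)$.*

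### 2.1 A Filter-Based EA with an Adapted Pattern

Let $s=1/(2n)$ and $\beta=1/(100n)$, and let $M$ be the least power of two with $M\ge32n^2$. The mutation pattern is the finite set

$$D=\{(j/M)e_i \mid 1\le i\le n,\ j\in\mathbf Z,\ |j|\le M\}.$$

Given a nonsingular matrix $A$ and a step length $\Delta$, the offspring of a parent $y$ are the points $y[d]=y+\Delta Ad$ with $d\in D$. A *poll* about $y$ returns a unit vector $p$ as follows.

1. Evaluate $y$. Let $\varphi=f$ if $y$ is feasible, and $\varphi=r$ otherwise.
2. Evaluate the offspring $y[\pm e_i]$, and let $y[d_*]$ be one with the largest $\varphi$.
3. For each $i$, start from $(j_i,j_i')=(-M,M)$. While $j_i'-j_i>1$, let $j$ be their midpoint and evaluate $y[(j/M)d_*]$. Set $j_i=j$ if $\varphi(y[(j/M)d_*])\le\varphi(y[e_i])$, and $j_i'=j$ otherwise.
4. Return $(j_1,\dots,j_n)$ normalized to unit length, or $e_1$ if this vector is zero.

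The matrix $A$ and a center $c$ define the ellipsoid $E=\{c+A\xi\mid\|\xi\|\le1\}$. Given $p$, they are updated by

$$c'=c-\tau Ap,\qquad A'=\sqrt{1+\tfrac54s^2}\;A\Big(I-\big(1-(1+s)^{-1/2}\big)pp^T\Big),\qquad \tau=\frac{s(1-s)}{2(1+s)}.\tag{1}$$

Figure 1 gives the complete method, Algorithm B. A *pass* with parameters $\kappa\ge1$, $0<\gamma\le1$ and $K\ge1$ consists of $K$ *stages*, and it uses

$$\delta_k=\frac{\exp(-\gamma k)}{10n\kappa},\qquad w_k=20n\kappa\,\delta_k^2 .$$

```
For rounds j = 1, 2, ...
  Evaluate 2^j independent uniform points of [l,u]
  For i = 1, ..., j
    Pass(κ = 2^i, γ = 1/(n 4^i), K = 2^(j-i))

Pass(κ, γ, K):
  A = 2 δ_0 I
  For stages k = 0, ..., K-1
    z_k = incumbent;  c = z_k
    While σ_min(A) ≥ w_k
      Draw ζ uniformly from [-1/M, 1/M]^n;  y = c + Aζ
      If ||y - z_k|| ≤ δ_k Then
        p = poll about y with Δ = β δ_K^4 / (1 + ||A||)^2
      Else
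        ν = (y - z_k) / ||y - z_k||
        If ||A^T ν|| < δ_k/8 Then leave the While loop
        p = A^T ν / ||A^T ν||
      Update c and A by (1)
    End While
    A = (2/β) A
  End For
  z_K = incumbent
```

Figure 1: Algorithm B. The filter is updated after every evaluation.

Three features of Algorithm B should be noted.

- It stores $O(n)$ points and one matrix, and it never inspects an individual constraint.
- Infeasible parents shape the pattern, since their polls reveal the orientation of the boundary.
- Between stages the ellipsoid is recentered and enlarged, but it keeps its shape. Starting each stage from a ball would put a factor $\log(1/\delta_k)$ into our bound on its cost.

### 2.2 Numerical Example

Let $n=2$, so that $M=128$. Take $A=I$, $f(x)=-4x_1+x_2$ and a feasible parent. The worst coordinate offspring has $d_*=-e_1$. The two bisections end with $j_1=-128$ and $j_2=32$. After 21 evaluations the poll has recovered the direction of $\nabla f$.

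### 2.3 Related Methods

The FEA of Clevenger et al. (2005) builds on the filter pattern search of Audet and Dennis (2004). Later methods obtain Clarke or KKT stationarity from dense directions or penalty functions (Audet and Dennis, 2009; Diouane et al., 2015; Brilli et al., 2024; Audet et al., 2026), or local optimality from a covering step (Bouchet et al., 2024). These theorems describe limit points and do not give linear rates.

Linear rates for evolution strategies are known without constraints (Akimoto et al., 2022; Gissler, 2026). Atamna et al. (2020) treat linear constraints with an augmented Lagrangian. Their method uses constraint values, and their rate is conditional on the stability of a Markov chain.

The closest method is that of Karabag et al. (2021), who estimate gradient directions by comparisons and pass them to the ellipsoid method. This gives logarithmic dependence on the accuracy for smooth *convex* problems. Our poll follows their idea. Ecker and Kupferschmid (1983) applied the ellipsoid method to nonconvex programs experimentally. Without convexity, however, a cut can discard the solution (Example II).

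Other fast methods use more information. With gradients of the objective and of every constraint, Newton-type methods converge superlinearly on smooth nondegenerate problems. With values and subgradients, Davis and Jiang (2022) minimize a class of unconstrained nonsmooth functions with quadratic growth in $O(\log^3(1/\varepsilon))$ calls. Their class differs from ours, and their bound has no explicit dependence on $n$.

We also borrow several standard tools:

- shallow ellipsoid cuts, due to Yudin and Nemirovski (see Grötschel et al., 1988);
- random perturbation to make a convex function nearly linear (Lee et al., 2018);
- geometrically decreasing steps (Goffin, 1977);
- restarts over a grid of parameters (Roulet and d'Aspremont, 2020);
- global convergence by uniform sampling (Solis and Wets, 1981).

## 3 Ball Search Sequences

We first describe the minimizers to which our rate applies. For a local minimizer $\hat x$ and nearby feasible $x$, write $\theta(x)=\sqrt{f(x)-f(\hat x)}$.

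**Definition 2.** *A feasible point $\hat x$ is a* regular minimizer *if there are positive constants $R,L,\rho,\bar\kappa,a$ and $\alpha\le L$, and a unit vector $v$, such that $\hat x$ minimizes $f$ on $\Omega\cap U$, where $U$ is the open ball of radius $4R$ about $\hat x$, and the following hold.*

- **(R1)** *For $\varphi\in\{f,r\}$, the function $\varphi$ is $L$-Lipschitz on $U$, and $\varphi+\frac\rho2\|\cdot-\hat x\|^2$ is convex on $U$.*
- **(R2)** *If $\varphi\in\{f,r\}$ is differentiable at $y\in U$, and $x\in U$ has $\varphi(x)\le\varphi(y)$, then $\nabla\varphi(y)^T(x-y)\le\bar\kappa\|\nabla\varphi(y)\|\,\|x-y\|^2$.*
- **(R3)** *$r(x+tv)\le\max[0,r(x)-\alpha t]$ whenever $t\ge0$ and $x,x+tv\in U$.*
- **(R4)** *$\theta(x)\ge a\|x-\hat x\|$ on $\Omega\cap U$. For each $z\in\Omega\cap\mathbb B(\hat x,2R)$ and $0<\delta\le R$, some $x\in\Omega\cap\mathbb B(z,\delta)$ has $\theta(x)\le\max[0,\theta(z)-a\delta]$.*

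Condition (R2) limits the curvature of the sublevel sets, (R3) is a constraint qualification, and (R4) combines quadratic growth with a Łojasiewicz-type inequality. They follow from familiar hypotheses.

To state these, let $f=\max_jf_j$ for finitely many $f_j$; a smooth objective is the case of one piece. Call weights $\mu,\lambda\ge0$ *admissible* at a feasible point if $\sum_j\mu_j=1$ and they vanish on the pieces and constraints that are inactive there. Put $\mathcal L=\sum_j\mu_jf_j+\sum_i\lambda_iC_i$. Admissible weights at $\hat x$ form a *multiplier* if $\nabla\mathcal L(\hat x)=0$. A direction $d\ne0$ is *critical* if $\nabla f_j(\hat x)^Td\le0$ and $\nabla C_i(\hat x)^Td\le0$ for all active $j$ and $i$.

**Proposition 1.** *A local minimizer $\hat x$ is regular in each of the following cases.*

*(a) The $f_j$ and $C_i$ are twice continuously differentiable near $\hat x$, and*

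- *some $v$ has $\nabla C_i(\hat x)^Tv<0$ for all active $i$;*
- *$d^T\nabla^2\mathcal L(\hat x)d>0$ for every multiplier and every critical $d$;*
- *either $\nabla f_j(\hat x)\neq0$ for all active $j$, or $f$ is convex near $\hat x$.*

*(b) The functions $f$ and $C_i$ are convex, some point satisfies all constraints strictly, and $\theta(x)\ge a_0\|x-\hat x\|$ for some $a_0>0$ and all feasible $x$ near $\hat x$.*

The proof is in Appendix A. Case (a) includes every minimizer of a smooth problem that has linearly independent active gradients, strict complementarity and second-order sufficiency. Indeed, if $\nabla f(\hat x)=0$ at such a point, then no constraint is active and $\nabla^2f(\hat x)$ is positive definite.

**Definition 3.** *Feasible points $z_0,\dots,z_K$ form a* ball search sequence *with radii $\delta_k$ and error constant $b\ge0$ if, for all $k<K$,*

1. *$f(z_{k+1})\le f(z_k)$ and $\|z_{k+1}-z_k\|\le2\delta_k$, and*
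2. *$f(z_{k+1})\le f(x)+b\delta_k^2$ for all $x\in\Omega\cap\mathbb B(z_k,\delta_k/2)$.*

Fix a regular minimizer $\hat x$. We call $z$ *captured* if $z\in\Omega\cap U$ and $\theta(z)\le aR$. By (R4), captured points lie in $\mathbb B(\hat x,R)$.

**Lemma 1.** *Let $z_0,\dots,z_K$ be feasible points satisfying condition 1 with all $\delta_k\le R$. If $z_0$ is captured, then so is every $z_k$.*

*Proof.* If $z_k$ is captured, then $z_{k+1}\in\mathbb B(\hat x,3R)\subset U$ and $\theta(z_{k+1})\le\theta(z_k)\le aR$. □

**Theorem 1.** *Consider a ball search sequence with $z_0$ captured and $\delta_k=\delta_0\exp(-\gamma k)$, where $\delta_0\le R$. Suppose that*

$$H\ge\max\Big\{\frac a2+\frac{2b}a,\ \frac{\theta(z_0)}{\delta_0}\Big\}\qquad\text{and}\qquad 0<\gamma\le\frac a{4H}.\tag{2}$$

*Then $\theta(z_k)\le H\delta_k$ for all $k\le K$.*

*Proof.* The claim holds for $k=0$. If it holds for $k$, then Lemma 1, (R4) and condition 2 give

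$$\theta(z_{k+1})^2\le\big((H-a/2)^2+b\big)\delta_k^2\le(H^2-aH/2)\delta_k^2\le H^2(1-2\gamma)\delta_k^2\le H^2\delta_{k+1}^2 .$$

The second and third inequalities use (2). □

## 4 Analysis of the Filtered EA

We show that a pass costs a bounded amount per stage, and that near a regular minimizer it generates a ball search sequence with high probability. The first three lemmas do not assume regularity.

**Lemma 2.** *After update (1), the new ellipsoid contains every point $c+A\xi$ with $\|\xi\|\le1$ and $p^T\xi\le s$. Moreover, $|\det A'|\le\exp(-\frac1{32n})|\det A|$ and $\sigma_{\min}(A')\ge\sigma_{\min}(A)/2$.*

*Proof.* Write $\xi=tp+\xi_\perp$ with $t=p^T\xi$. Add $s(t+1)(t-s)\le0$ to $\|\xi\|^2\le1$ and complete the square:

$$\|\xi_\perp\|^2+(1+s)(t+\tau)^2\le1+s^2+(1+s)\tau^2\le1+\tfrac54s^2.$$

This says that $\|A'^{-1}(c+A\xi-c')\|\le1$. Since $ns=1/2$ and $s\le1/2$,

$$2\log\frac{|\det A'|}{|\det A|}=n\log(1+\tfrac54s^2)-\log(1+s)\le\tfrac58s-s+\tfrac12s^2\le-\tfrac s8 .$$

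Finally, $\sigma_{\min}(A')\ge(1+s)^{-1/2}\sigma_{\min}(A)$. □

**Lemma 3.** *Every pass makes $O(Kn^2\log(2n))$ draws of $y$ and $O(Kn^3\log^2(2n))$ evaluations. The implied constants are absolute.*

*Proof.* Initially $\sigma_{\min}(A)=2\delta_0=w_0$. Stage $k$ updates $A$ only when $\sigma_{\min}(A)\ge w_k$, and $A$ is enlarged between stages. By Lemma 2, throughout stage $k$ we have $\sigma_{\min}(A)\ge w_k/2\ge\delta_0\exp(-2\gamma K)$. After $T$ updates in the pass it follows that

$$\delta_0^n\exp(-2\gamma Kn)\le|\det A|\le(2\delta_0)^n(200n)^{nK}\exp\big(-T/(32n)\big).$$

Hence $T\le32n^2K(3+\log(200n))$. There are at most $T+K$ draws, and each costs at most $1+2n+n\log_2(2M)$ evaluations. □

Call a poll *accurate* if its function $\varphi$ is differentiable at $y$, the vector $g=A^T\nabla\varphi(y)$ is nonzero, and $\|p-g/\|g\|\|\le4\sqrt n/M$.

**Lemma 4.** *A poll is accurate if $g$ exists, $g\neq0$, and*

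$$|\varphi(y[d])-\varphi(y)-\Delta g^Td|\le\frac{\Delta\|g\|}{2M}\qquad\text{for all }d\in D.$$

*Proof.* By hypothesis, $\varphi(y[d])\le\varphi(y[d'])$ implies $g^Td\le g^Td'+\|g\|/M$. Thus $g_*=g^Td_*\ge\|g\|_\infty-\|g\|/M>0$. The inequalities

$$\frac{j_ig_*-\|g\|}M\le g_i\le\frac{j_i'g_*+\|g\|}M$$

therefore hold initially, and each bisection step preserves them. At termination, $|g_i-j_ig_*/M|\le2\|g\|/M$. So a positive multiple of $(j_1,\dots,j_n)$ approximates $g$ with relative error at most $2\sqrt n/M<1$. Normalization at most doubles this error. □

In Lemmas 5 and 6 and Theorem 2, $\hat x$ is a regular minimizer, and we consider a pass for which

$$z_0\text{ is captured},\qquad \kappa\ge\bar\kappa,\qquad\delta_0\le R.\tag{3}$$

Each offspring lies within $\Delta\|A\|\le\beta\delta_k$ of its parent. Hence $\|z_{k+1}-z_k\|\le(1+\beta)\delta_k$, and condition 1 of Definition 3 holds. By Lemma 1, all $z_k$ are captured. All evaluated parents then lie in $\mathbb B(\hat x,2R)$, and all offspring lie in $U$.

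The next lemma is the central step. Its proof shows that the ellipsoid always contains a reduced copy of every set that a later stage will need.

**Lemma 5.** *If (3) holds and all polls of the pass are accurate, then $z_0,\dots,z_K$ is a ball search sequence with $b=80n\kappa L^2/\alpha$.*

*Proof.* Fix a realization of the whole pass. For $k<K$ let

$$Q_k=\{x\in\Omega\cap\mathbb B(z_k,(1+\beta)\delta_k)\mid f(x)\le f(z_{k+1})\}.$$

Then $z_{k+1}\in Q_k\subset U$. Working backwards from $G_K=\emptyset$, define

$$G_k=Q_k\cup\{z_{k+1}+\beta(x-z_{k+1})\mid x\in G_{k+1}\}.$$

Backward induction gives two facts.

- (i) $G_k\subset\mathbb B(z_k,(1+3\beta)\delta_k)$. This uses $1+\beta+\beta(1+3\beta)\le1+3\beta$.
- (ii) Each $x\in G_k$ is a finite convex combination $\sum_{i\ge0}\omega_ix_i$ with $x_i\in Q_{k+i}$ and $\omega_i\le\beta^i$.

*Step 1: no update in stage $k$ removes a point of $G_k$ from $E$.* Let $x\in G_k\cap E$, and let $y=c+A\zeta$ be the draw that leads to the update.

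Suppose first that $y$ is polled. The points $x_i$ in (ii) satisfy $\varphi(x_i)\le\varphi(y)$. If $y$ is infeasible, this holds because $r(x_i)=0$. If $y$ is feasible, the filter ensures $f(x_i)\le f(z_{k+1})\le f(y)$. Also $\|x_i-y\|\le(i+2)(1+\beta)\delta_k$. Applying (R2) to each $x_i$ and using $\beta\le1/100$, we get

$$\nabla\varphi(y)^T(x-y)\le\kappa\|\nabla\varphi(y)\|\,\delta_k^2(1+\beta)^2\sum_{i\ge0}\beta^i(i+2)^2\le5\kappa\delta_k^2\|\nabla\varphi(y)\|.$$

The vector $g=A^T\nabla\varphi(y)$ has $\|g\|\ge w_k\|\nabla\varphi(y)\|$. Therefore

$$\frac{g^TA^{-1}(x-y)}{\|g\|}\le\frac1{4n}.\tag{4}$$

Suppose instead that $\|y-z_k\|>\delta_k$. Then $\nu^T(x-y)\le3\beta\delta_k$ by (i), and $g=A^T\nu$ has $\|g\|\ge\delta_k/8$. Since $24\beta\le1/(4n)$, inequality (4) holds for this $g$ as well.

In both cases $\|p-g/\|g\|\|\le4\sqrt n/M$. Write $x=c+A\xi$, so that $\|\xi\|\le1$ and $\xi=A^{-1}(x-y)+\zeta$. Then

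$$p^T\xi\le\frac1{4n}+\frac{\sqrt n}M+\frac{4\sqrt n}M\le s.$$

By Lemma 2, $x$ remains in $E$.

*Step 2: $G_k\subset E$ throughout stage $k$.* This holds at the start of stage 0 by (i). If it holds at the start of stage $k$, then by Step 1 it holds until the While loop ends. Let $x\in G_{k+1}$. Both $z_{k+1}$ and $z_{k+1}+\beta(x-z_{k+1})$ belong to $G_k$, and hence to $E$. Thus $\|A^{-1}(x-z_{k+1})\|\le2/\beta$ at the end of the loop. This says that $x$ lies in the first ellipsoid of stage $k+1$.

*Step 3: $Q_k\cap\mathbb B(z_k,3\delta_k/4)$ contains no ball of radius $w_k$.* If the loop ends with $\sigma_{\min}(A)<w_k$, then $E\supset Q_k$ contains no such ball. Otherwise it ends with a draw $y\in E$ for which $\|y-z_k\|>\delta_k$ and $\|A^T\nu\|<\delta_k/8$. Every $x\in E$ then satisfies

$$\nu^T(x-z_k)\ge\|y-z_k\|-2\|A^T\nu\|>3\delta_k/4,$$

so the intersection is empty.

*Step 4: condition 2 of Definition 3 holds.* Let $x\in\Omega\cap\mathbb B(z_k,\delta_k/2)$, and put $t=Lw_k/\alpha\ge w_k$. Note that $b\delta_k^2=4Lt$.

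If $t>\delta_k/8$, then $f(z_{k+1})\le f(z_k)\le f(x)+L\delta_k/2\le f(x)+4Lt$.

If $t\le\delta_k/8$, then the ball $\mathbb B(x+tv,w_k)$ lies in $\mathbb B(z_k,3\delta_k/4)$. It is feasible by (R3), because $r\le Lw_k=\alpha t$ on $\mathbb B(x,w_k)$. By Step 3 it contains a point $x'\notin Q_k$. Hence $f(z_{k+1})<f(x')\le f(x)+2Lt$. □

It remains to show that polls are usually accurate. Put $\chi=\min\{\alpha,a^2\}$. Call a draw $y$ in stage $k$ *bad* if $\|y-z_k\|\le\delta_k$ and, for some $\varphi\in\{f,r\}$, either $\varphi$ is not differentiable at $y$ or

$$|\varphi(y[d])-\varphi(y)-\Delta\nabla\varphi(y)^TAd|>\frac{\Delta\chi\delta_K^3}{2M}\quad\text{for some }d\in D.\tag{5}$$

**Lemma 6.** *Under (3), the probability that the pass contains a bad draw is at most $\Lambda K\delta_K$, where $\Lambda$ depends only on $n$ and the constants of Definition 2.*

*Proof.* Condition on the history before a draw, and fix $\varphi$ and $d$. On $U$, the function $\psi=\varphi+\frac\rho2\|\cdot-\hat x\|^2$ is convex and $L'$-Lipschitz, with $L'=L+4\rho R$. The formula $\inf_{x'\in U}\{\psi(x')+L'\|x-x'\|\}$ extends it to $\mathbf R^n$ with both properties.

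Let $q=\Delta Ad$. Since $y$ has a density, $\psi$ is almost surely differentiable at $y$ and at $y+q$. By convexity,

$$0\le\psi(y+q)-\psi(y)-\nabla\psi(y)^Tq\le\nabla\psi(y+q)^Tq-\nabla\psi(y)^Tq .$$

Replacing $y$ by $y+q$ shifts $\zeta$ by at most $\Delta$ along one axis of a cube of side $2/M$. The laws of $y$ and $y+q$ therefore differ by at most $\Delta M/2$ in total variation. So the right side has expectation at most $L'\|q\|\Delta M$.

When $\|y-z_k\|\le\delta_k$, the linearization errors of $\varphi$ and $\psi$ differ by $\frac\rho2\|q\|^2$. The left side of (5), restricted to this event, thus has expectation at most

$$(L'M+\rho)\Delta^2(1+\|A\|)^2=(L'M+\rho)\Delta\beta\delta_K^4 .$$

By Markov's inequality and a union bound over $\varphi$ and $d$, the draw is bad with probability at most $4M|D|(L'M+\rho)\beta\delta_K/\chi$. Lemma 3 bounds the number of draws. □

**Theorem 2.** *Let $\hat x$ be a regular local minimizer. Suppose that a pass satisfies (3), and that (2) holds with $b=80n\kappa L^2/\alpha$. Conditionally on the history before the pass, with probability at least $1-\Lambda K\exp(-\gamma K)$,*

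$$a\|z_K-\hat x\|\le\sqrt{f(z_K)-f(\hat x)}\le H\delta_0\exp(-\gamma K).$$

*The pass uses $O(Kn^3\log^2(2n))$ evaluations.*

*Proof.* The cost is given by Lemma 3, and the first inequality by (R4). By Lemma 6 and $\delta_0\le1$, it suffices to prove the second inequality when no draw is bad.

If some feasible polled parent has $\theta(y)\le H\delta_K$, then $\theta(z_K)\le\theta(y)$ and we are done. Otherwise, letting $\delta\downarrow0$ in (R4) shows that every feasible polled parent has

$$\|\nabla f(y)\|\ge2a\theta(y)\ge2aH\delta_K\ge a^2\delta_K.$$

By (R3), every infeasible polled parent has $\|\nabla r(y)\|\ge\alpha$. In every poll $\sigma_{\min}(A)\ge w_k\ge\delta_K^2$, so $\|g\|\ge\chi\delta_K^3$. Since (5) never occurs, Lemma 4 shows that all polls are accurate. Lemma 5 and Theorem 1 complete the proof. □

We can now prove the main result. If every global minimizer is regular, then the points of the compact set $\Omega^*$ are isolated, so $\Omega^*$ is finite. We may then use the same constants in Definition 2 for all of them. Put

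$$\Gamma=\max\Big\{\bar\kappa,\ \frac1R,\ 1+\frac{640L^2}{\alpha a^2}\Big\}.$$

Let $T_\varepsilon$ be the least $N$ from which onward the incumbent is feasible and within distance $\varepsilon$ of $\Omega^*$.

**Theorem 3.** *Apply Algorithm B to a problem with continuous $f$ and $C$ and nonempty $\Omega$.*

*(a) With probability one, the incumbents are bounded, and every limit point $\hat z$ is feasible and satisfies $f(\hat z)\le f(x)$ for all $x$ in the interior of $\Omega$.*

*(b) Suppose that every global minimizer is regular. Let $V=c_0\Gamma^3n^4\log^2(2n)$, where $c_0$ is a suitable absolute constant. With probability one, $z(N)$ is eventually feasible and*

$$\limsup_{N\to\infty}\frac1N\log\operatorname{dist}(z(N),\Omega^*)\le-\frac1V .$$

*Moreover, $\mathbf E[T_\varepsilon]\le T_0+V\log(1/\varepsilon)$ for all $\varepsilon\in(0,1)$, where $T_0<\infty$ depends on the problem but not on $\varepsilon$.*

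*Proof.* By Lemma 3, round $j$ uses at most $2^jW$ evaluations, where $W=c_1n^3\log^2(2n)$ and $c_1$ is absolute. In particular, every round ends.

(a) The values $h(z(N))$ do not increase, and $h$ includes the bounds, so the incumbents are bounded. With probability one the uniform samples are dense in $[l,u]$. Then $h(z(N))\to0$, so limit points are feasible. Each interior point $x$ of $\Omega$ is a limit of feasible samples, which gives $\lim_Nf(z(N))\le f(x)$.

(b) Choose $i\ge1$ with $\Gamma\le2^i<2\Gamma$, and consider pass $i$ of each round $j\ge i$. It has $\kappa=2^i\ge\bar\kappa$, $\delta_0\le R$, $\gamma=1/(n\kappa^2)$ and $K=2^{j-i}$. Let $H=a/2+2b/a$, with $b$ as in Theorem 2. Then

$$\frac{4H}a=2+\frac{640n\kappa L^2}{\alpha a^2}\le n\kappa\Gamma\le\frac1\gamma .$$

Write $\theta=\sqrt{f-\min_\Omega f}$ on $\Omega$. By compactness there is a positive $\eta\le\min\{aR,H\delta_0\}$ such that the set $S=\{x\in\Omega\mid\theta(x)\le\eta\}$ lies within distance $R$ of $\Omega^*$. By (R1) and (R3), $S$ contains the ball $\mathbb B(\hat x+tv,\alpha t/L)$ for $\hat x\in\Omega^*$ and small $t>0$. A uniform sample therefore falls in $S$ with some probability $\pi>0$.

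Once this has happened, the incumbent stays in $S$. Every later pass with index $i$ then satisfies (2) and (3) for some $\hat x\in\Omega^*$.

Say that round $j$ *succeeds* if its final incumbent lies in $S$ and has $\theta\le H\delta_0\exp(-\gamma2^{j-i})$. By Theorem 2, its probability of failure $P_j$ satisfies

$$P_j\le(1-\pi)^{2^j}+\Lambda2^{j-i}\exp(-\gamma2^{j-i}).$$

Thus $\sum_j2^jP_j<\infty$. We have $\gamma2^{j-i}\ge2^j/(8\Gamma^3n)$. So after a successful round $j$, every incumbent $z$ satisfies

$$\operatorname{dist}(z,\Omega^*)\le\frac{H\delta_0}a\exp\Big(-\frac{2^j}{8\Gamma^3n}\Big).\tag{6}$$

By the Borel–Cantelli lemma, almost surely all but finitely many rounds succeed. If evaluation $N$ belongs to round $j+1$, then $N\le2^{j+2}W$. Hence (6) gives the stated rate with $V=32\Gamma^3nW$.

Finally, let $J$ be the least $j\ge i$ for which the right side of (6) is at most $\varepsilon$. Rounds $1,\dots,J$ use at most $2^{J+1}W$ evaluations. By the minimality of $J$, this is at most $V\log(1/\varepsilon)$ plus a constant independent of $\varepsilon$. A round $j+1>J$ contributes to $T_\varepsilon$ only if round $j$ fails. These rounds add at most $\sum_{j\ge i}2^{j+1}WP_j<\infty$ in expectation. □

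## 5 Convergence Examples

### 5.1 Example I

The first example of Clevenger et al. (2005) minimizes $-x_1x_2$ subject to $x_1^2+x_2^2\le16$ on $[0,4]^2$. With the coordinate pattern, their runs can end at nonoptimal boundary points.

The unique solution is $\hat x=(2\sqrt2,2\sqrt2)$. Its multiplier is $1/2$, and $\nabla f(\hat x)\ne0$. The critical directions are the nonzero multiples of $d=(1,-1)$, and $d^T\nabla^2\mathcal Ld=4$. By Proposition 1(a) and Theorem 3, Algorithm B converges linearly to $\hat x$ with probability one.

### 5.2 Example II

For $n\ge2$, write $x=(x',x_n)$ and consider

$$\min\ x_n+2\|x'\|^2\quad\text{s.t.}\quad C_1(x)=-x_n-\|x'\|^2\le0,\quad x\in[-1,1]^n .$$

The unique solution is $0$. There $\nabla f=e_n$, $\mathcal L=\|x'\|^2$, and critical directions have $d_n=0$. Thus Theorem 3(b) applies.

For small $t>0$, the feasible points with $f\le t$ form a crescent whose length is of order $\sqrt t$ and whose thickness is of order $t$. It contains the points $(\pm\sqrt t\,e_1,-t)$ but not their midpoint, so it is nonconvex at every small scale.

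Furthermore, if $C_1(y)=0$ and $y'\ne0$, then $\nabla C_1(y)^T(0-y)=\|y'\|^2>0$. The usual cut at a slightly infeasible point near $y$ therefore removes the solution. This is why the convex analysis does not apply, and why a stage stops cutting at width $w_k$.

### 5.3 Example III

The following counting argument, in the manner of Teytaud and Gelly (2006), shows that the order of convergence is optimal. Minimize $\|x-x^\circ\|^2$ on $[0,10]^n$, where $x^\circ$ is uniform in this box. The minimizer is regular by Proposition 1(b).

Consider any method that accesses $f$ only by comparisons, and let $X_N$ be its estimate after $N$ of them. Once its random choices are fixed, $X_N$ takes at most $3^N$ values as $x^\circ$ varies. Comparing volumes gives

$$\mathbf P\big(\|X_N-x^\circ\|\le4^{-N/n}\big)\le(3/4)^N .$$

By the Borel–Cantelli lemma, almost surely the error exceeds $4^{-N/n}$ for all large $N$. Algorithm B makes at most two comparisons of $f$ per evaluation, so its linear rate is the best possible up to the constant in the exponent.

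## 6 Discussion

At regular minimizers, separate rankings by objective and by aggregate violation are enough for linear convergence. Convexity, strict complementarity and independence of the active gradients are not needed, and the active constraints are never identified. The number of constraints enters the rate only through the constants of Definition 2.

The result has limits. The constant $T_0$ includes the wait for a sample near a global solution, which can be exponential in $n$. Theorem 2 involves no such wait, but it requires a captured starting point. Condition (R3) excludes equality constraints. The objective must be comparable at infeasible points, and the polls rely on exact comparisons of closely spaced offspring. We have not optimized the constants or tested the method numerically.

Example III shows that each digit requires on the order of $n$ comparisons, while our upper bound is $O(n^4\log^2(2n))$ for fixed $\Gamma$. Closing this gap remains open.

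## A Proof of Proposition 1

We take $U$ small enough that pieces and constraints inactive at $\hat x$ remain inactive on $U$, and we shrink it further as needed.

**(R1).** We have $r=\max\{\lambda^TC\mid\lambda\ge0,\ \|\lambda\|\le1\}$. In case (a), both $f$ and $r$ are therefore maxima of functions whose gradients and Hessians are uniformly bounded on $U$. In case (b), both are finite convex functions. Either way (R1) holds.

**(R3).** There are a unit vector $v$ and $\alpha>0$ with $C_i(x+tv)\le C_i(x)-\alpha t$ on $U$ for all active $i$. In case (a) this follows from continuity of the gradients. In case (b), let $v$ point from $\hat x$ to a strictly feasible point $\tilde x$. A subgradient $g$ of an active $C_i$ at $y$ satisfies

$$g^T(\tilde x-\hat x)\le C_i(\tilde x)-C_i(y)+\|g\|\,\|y-\hat x\|,$$

which is below a negative constant for $y$ near $\hat x$.

If $r(x)=0$, it follows that $r(x+tv)=0$. Otherwise put $c_i=\max[0,C_i(x)]\le r(x)$. Then $\max[0,c_i-\alpha t]\le c_i\max[0,1-\alpha t/r(x)]$, and taking norms gives (R3).

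**(R2).** For convex $\varphi$, the left side of (R2) is nonpositive. In general, (R1) bounds it by $\frac\rho2\|x-y\|^2$, so it suffices that nonzero gradients are bounded away from zero.

Where $\nabla r$ exists, it vanishes at feasible points and has norm at least $\alpha$ at infeasible points. Where $\nabla f$ exists in case (a), it equals the gradient of an active piece. These gradients are bounded away from zero on $U$ if they are nonzero at $\hat x$.

**(R4), case (b).** If $\|z-\hat x\|\le\delta$, take $x=\hat x$. Otherwise move a distance $\delta$ from $z$ toward $\hat x$. Convexity gives

$$\theta(x)\le\theta(z)\sqrt{1-\delta/\|z-\hat x\|}\le\theta(z)-a_0\delta/2 .$$

So $a=a_0/2$ works.

**(R4), case (a).** For feasible $y\in U$, let $\operatorname{res}(y)$ be the least value of $\|\nabla\mathcal L(y)\|$ over weights admissible at $y$. Taking inner products with $v$ shows that minimizing weights exist and are uniformly bounded. We first prove an error bound of the type due to Robinson (1982):

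$$\|y-\hat x\|=O(\operatorname{res}(y))\quad\text{as }y\to\hat x\text{ in }\Omega.\tag{7}$$

If (7) fails, there are feasible $y_k\to\hat x$ with $\operatorname{res}(y_k)<\|y_k-\hat x\|/k$. Let $\mathcal L_k$ use minimizing weights at $y_k$. Pass to a subsequence along which the active pieces $J$ and the active constraints $I$ at $y_k$ are constant, the weights converge, and $(y_k-\hat x)/\|y_k-\hat x\|\to d$. The limiting weights form a multiplier supported on $J$ and $I$. Let $\mathcal L$ be its Lagrangian.

For $i$ active at $\hat x$ we have $\nabla C_i(\hat x)^Td\le0$, with equality for $i\in I$. The numbers $\nabla f_j(\hat x)^Td$ have a common value for $j\in J$, and they are no larger for the other pieces active at $\hat x$. This common value is zero because $\nabla\mathcal L(\hat x)^Td=0$. Hence $d$ is critical, and $\nabla\mathcal L_k(\hat x)^Td=0$ for all $k$. Consequently

$$0=\lim_k\frac{\nabla\mathcal L_k(y_k)^Td}{\|y_k-\hat x\|}=d^T\nabla^2\mathcal L(\hat x)d>0 .$$

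This contradiction proves (7).

Now let $\mathcal L$ use minimizing weights at $y$. Then $\mathcal L(y)=f(y)$ and $\mathcal L(\hat x)\le f(\hat x)$. Taylor's formula and (7) give

$$\theta(y)^2\le\operatorname{res}(y)\|y-\hat x\|+O(\|y-\hat x\|^2)=O(\operatorname{res}(y)^2).$$

So $\operatorname{res}\ge3a\theta$ on $\Omega\cap U$ for some $a>0$.

Given $z$ and $\delta$ as in (R4), let $x$ minimize $\theta+a\|\cdot-z\|$ on $\Omega\cap\mathbb B(z,\delta)$. Suppose that $\theta(x)>0$ and $\|x-z\|<\delta$. The Fritz John rule for Lipschitz problems (Clarke, 1990, Theorem 6.1.1) applies at $x$, and the direction $v$ forces the multiplier of the objective to be positive. Thus

$$0\in\frac{\partial f(x)}{2\theta(x)}+\mathbb B(0,a)+\sum_{i\text{ active at }x}\lambda_i\nabla C_i(x)$$

for some $\lambda\ge0$, where $\partial f(x)$ is the convex hull of the active $\nabla f_j(x)$. This gives $\operatorname{res}(x)\le2a\theta(x)$, a contradiction. So either $\theta(x)=0$, or $\|x-z\|=\delta$ and $\theta(x)\le\theta(z)-a\delta$. This is the second part of (R4).

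Finally, a feasible point of $U$ with $\theta=0$ is a local minimizer. It has zero residual, so it equals $\hat x$ by (7). For feasible $z\ne\hat x$ near $\hat x$, apply the second part of (R4) with $\delta=\theta(z)/a$. It yields $\hat x\in\mathbb B(z,\theta(z)/a)$. After a last reduction of $R$, this is the first part of (R4). □
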